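# A Short Convergence Proof for Variance Reduced Primal-Dual Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The nPD-VR algorithm of Wai, Hong, Yang, Wang and Tang is a projected primal-dual SAGA method for min-max problems with $m$ summands. Suppose that the objective is strongly concave in the dual variable and that the summands have Lipschitz gradients on a convex set containing the iterates. Their main theorem then bounds an expected stationarity measure after $K$ iterations with step sizes of order $1/m$. The rate is $O(m/K)$ when the objective is bounded on that set. This paper gives a short, self-contained proof of the theorem, with a smaller constant. The key observation is that the dual gradient and the error in the stored gradients can be merged into one scalar, which contracts up to the length of the primal step. Together with one descent inequality, this yields a potential that decreases at every iteration.

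## 1 Introduction

Policy evaluation asks for the value function of a fixed policy. Given $m$ observed transitions and a smooth nonlinear model of the value function, Wai et al. [1] cast this task as a finite-sum min-max problem. The problem is non-convex in the model parameter and strongly concave in the dual variable. Their nPD-VR algorithm solves it using a constant number of component gradients per iteration.

The convergence proof in [1] rests on four lemmas, which treat the primal step, the dual step, the drift of the stored iterates and the variance. The resulting estimates depend on one another. They are therefore summed over time and eliminated in turn. This produces five step size conditions, and a further argument shows that these are compatible.

**Contributions.** We prove [1, Theorem 1] for the same algorithm and stationarity measure, with no additional assumption. The argument is simpler in two ways.

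- We measure the dual gradient and the memory error in *unsquared* root-mean-square norms. The triangle inequality gives a linear recursion for each, and a weighted sum of the two contracts (Lemma 1). No coupled sums have to be eliminated.
- We use one error bound, valid in a ball around the current iterate. It controls both the change in the objective and the stationarity measure at either end of the step (Lemma 2).

The theorem follows by squaring the first lemma and adding the second. The proof uses only textbook facts, and the two step size conditions are explicit from the outset.

**Related Work.** The closest work is [1], which contains the only earlier proof of this theorem that we know. We keep its idea of tracking the dual gradient and comparing with an exact dual step. The gradient estimator is that of SAGA [2], in the two-index form of [3]. Its variance bound is standard, as is comparing stored gradients with current ones (see, e.g., [4]). Stale gradients are treated as a perturbation of gradient descent in [5] and in the recent short analysis [6]. Both prove linear rates for minimization.

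Most analyses of descent-ascent methods work with the value function $\Phi(\theta)=\max_w\mathcal L(\theta,w)$. They first establish its smoothness, and then track the distance to the maximizer [7] or the gap $\Phi-\mathcal L$ [8, 9, 10]. For other variance reduced algorithms on unconstrained problems, this route gives a better dependence on $m$ [9]. Our proof needs no regularity of $\Phi$ or of the maximizer.

With the memory error set to zero, our potential becomes the merit function $\mathcal L+c\|\nabla_w\mathcal L\|^2$ studied by Ma, Xiao and Zhang [11]. Combining weakly coupled recursions is a familiar small-gain idea; see [12] for its use in reinforcement learning. Our contribution is the reduction of the nPD-VR analysis to the two one-step estimates above.

## 2 Problem Formulation and the nPD-VR Algorithm

Let $\Theta$ be a nonempty closed convex subset of a Euclidean space, and let $\mathcal P_\Theta$ be the projection onto it. Write $z=(\theta,w)$ and consider

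$$
\min_{\theta\in\Theta}\ \max_{w\in\mathbb R^d}\ \mathcal L(\theta,w):=\frac1m\sum_{i=1}^m\mathcal L_i(\theta,w), \tag{1}
$$

where each $\mathcal L_i$ is continuously differentiable. In policy evaluation there is one summand per transition, but its particular form plays no role here.

**Algorithm 1** (nPD-VR [1]). Fix step sizes $\alpha,\beta>0$ and a point $z^{(0)}\in\Theta\times\mathbb R^d$. Store $y_i^{(0)}=\nabla\mathcal L_i(z^{(0)})$ for every $i$. For $k=0,1,\dots$:

1. Draw $i_k,j_k$ uniformly from $\{1,\dots,m\}$, independently of each other and of the past.
2. Form the gradient estimate
$$
v^{(k)}=\big(v_\theta^{(k)},v_w^{(k)}\big)=\nabla\mathcal L_{i_k}(z^{(k)})-y_{i_k}^{(k)}+\frac1m\sum_{i=1}^m y_i^{(k)}.
$$
3. Set $\theta^{(k+1)}=\mathcal P_\Theta\big(\theta^{(k)}-\beta v_\theta^{(k)}\big)$ and $w^{(k+1)}=w^{(k)}+\alpha v_w^{(k)}$.
4. Set $y_{j_k}^{(k+1)}=\nabla\mathcal L_{j_k}(z^{(k)})$, and $y_i^{(k+1)}=y_i^{(k)}$ for $i\ne j_k$.

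Each iterate takes finitely many values, so all expectations below are finite. A random starting point is handled by conditioning on it. As in [1], stationarity is measured by

$$
\mathcal G(z):=\frac1{\beta^2}\big\|\theta-\mathcal P_\Theta\big(\theta-\beta\nabla_\theta\mathcal L(z)\big)\big\|^2+\|\nabla_w\mathcal L(z)\|^2. \tag{2}
$$

## 3 Convergence Analysis

We use the assumptions of [1], except that no compactness is required.

**Assumption 1.** For every $\theta\in\Theta$, the function $\mathcal L(\theta,\cdot)$ is $\mu$-strongly concave, where $\mu>0$.

**Assumption 2.** Almost surely, all iterates lie in $\Theta\times\mathcal W$ for a convex set $\mathcal W\subseteq\mathbb R^d$.

**Assumption 3.** For every $i$ and all $z,z'\in\Theta\times\mathcal W$,

$$
\begin{aligned}
\|\nabla_\theta\mathcal L_i(z)-\nabla_\theta\mathcal L_i(z')\|&\le L_\theta\big(\|\theta-\theta'\|+\|w-w'\|\big),\\
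\|\nabla_w\mathcal L_i(z)-\nabla_w\mathcal L_i(z')\|&\le L_w\big(\|\theta-\theta'\|+\|w-w'\|\big).
\end{aligned}
$$

If these bounds hold with $\mathcal W=\mathbb R^d$, then Assumption 2 is automatic. In every case, each $\nabla\mathcal L_i$, and hence $\nabla\mathcal L$, is Lipschitz on $\Theta\times\mathcal W$ with constant

$$
\ell:=\max\Big\{\mu,\sqrt{2L_\theta^2+2L_w^2}\Big\}.
$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let*

$$
0<\alpha\le\frac{\mu}{16\,\ell^2m},\qquad 0<\beta\le\frac{\mu^2}{512\,\ell^2}\,\alpha. \tag{3}
$$

*For $K\ge1$, let $\tilde K$ be uniform on $\{1,\dots,K\}$ and independent of the iterates. Put $F^{(K)}:=\mathbb E[\mathcal L(z^{(0)})-\mathcal L(z^{(K)})]$. Then*

$$
\mathbb E\big[\mathcal G(z^{(\tilde K)})\big]\le\frac{F^{(K)}+\frac8\mu\|\nabla_w\mathcal L(z^{(0)})\|^2}{K\min\{\alpha,\beta/4\}}. \tag{4}
$$

*The same bound holds when $\tilde K$ is uniform on $\{0,\dots,K-1\}$. If $\Phi^\star:=\inf_{\theta\in\Theta}\max_w\mathcal L(\theta,w)$ is finite, then $F^{(K)}$ may be replaced by $\mathcal L(z^{(0)})-\Phi^\star$.*

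**Comparison to [1].** Theorem 1 of [1] asserts that, for some $\alpha,\beta$ of order $1/m$, the bound (4) holds with $8/\mu$ replaced by

$$
\frac4\mu\Big(3+2m\big(2L_w^2\alpha+L_\theta^2\beta\big)\Big).
$$

This coefficient is at least $12/\mu$, and equality in (3) gives step sizes of order $1/m$. So that theorem follows in full. With these step sizes the rate is $O(m/K)$ whenever $\mathcal L$ is bounded on $\Theta\times\mathcal W$ or $\Phi^\star$ is finite. The range (3) differs from the sufficient range derived within the proof in [1, Appendix D.2], and we do not claim that it contains that range.

### 3.1 Key Lemmas and Proof Outline

**Normalization.** Replacing $(\mathcal L_i,\mu,\alpha,\beta)$ by $(\mathcal L_i/\ell,\mu/\ell,\ell\alpha,\ell\beta)$ leaves the iterates unchanged, preserves (3), and divides both sides of (4) by $\ell^2$. We therefore assume from now on that $\ell=1$. With $\lambda:=\mu/4$, our conditions read

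$$
\lambda\le\frac14,\qquad\alpha\le\frac{\lambda}{4m},\qquad\beta\le\frac{\lambda^2\alpha}{32}. \tag{5}
$$

**The residual.** For a random vector $X$, write $\|X\|_{\rm rms}:=(\mathbb E\|X\|^2)^{1/2}$. Let $u_i^{(k)}:=\nabla\mathcal L_i(z^{(k)})-y_i^{(k)}$. The sizes of the dual gradient, the memory error and the primal step are

$$
a_k:=\|\nabla_w\mathcal L(z^{(k)})\|_{\rm rms},\qquad
b_k:=\Big(\frac1m\sum_{i=1}^m\mathbb E\|u_i^{(k)}\|^2\Big)^{1/2},\qquad
p_k:=\frac1\beta\|\theta^{(k+1)}-\theta^{(k)}\|_{\rm rms}.
$$

The analysis tracks the single residual

$$
r_k:=a_k+\lambda b_k .
$$

The estimation error $e^{(k)}:=v^{(k)}-\nabla\mathcal L(z^{(k)})$ equals $u_{i_k}^{(k)}-\frac1m\sum_iu_i^{(k)}$. Let $\mathbb E_k$ denote expectation given the history before $i_k,j_k$ are drawn. A variance is at most the corresponding second moment, so

$$
\mathbb E_k[e^{(k)}]=0,\qquad\|e^{(k)}\|_{\rm rms}\le b_k,\qquad\|z^{(k+1)}-z^{(k)}\|_{\rm rms}\le\alpha(a_k+b_k)+\beta p_k, \tag{6}
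$$

where the last bound follows from the second and the dual update.

The first lemma shows that only primal movement can increase the residual.

**Lemma 1.** *Under Assumptions 1–3 with $\ell=1$ and (5), for every $k\ge0$,*

$$
r_{k+1}\le(1-\lambda\alpha)\,r_k+2\beta p_k .
$$

The second shows that primal movement decreases the objective, up to the residual.

**Lemma 2.** *Under Assumptions 1–3 with $\ell=1$ and (5), for every $k\ge0$ and $n\in\{k,k+1\}$,*

$$
\mathbb E\Big[\mathcal L(z^{(k+1)})-\mathcal L(z^{(k)})+\frac\beta4\mathcal G(z^{(n)})\Big]\le2\alpha r_k^2-\frac\beta4p_k^2 .
$$

Squaring Lemma 1 bounds the increment of $\frac8\mu r_k^2$ by the negative of this right-hand side. Hence $\mathbb E[\mathcal L(z^{(k)})]+\frac8\mu r_k^2$ decreases at every step, and Theorem 1 follows by summation. Appendices A–C give the complete proofs.

**Remark.** The proofs use only that each of $i_k$ and $j_k$ is uniform given the past. Theorem 1 therefore also holds for the usual SAGA choice $j_k=i_k$, which needs one component gradient per iteration.

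## A Proof of Lemma 1

In Appendices A and B we omit the superscript $(k)$, write $+$ for the superscript $(k+1)$, and put $g:=\nabla_w\mathcal L(z)$.

**Lemma.** *Under Assumptions 1–3 with $\ell=1$ and (5), we have $r_{k+1}\le(1-\lambda\alpha)r_k+2\beta p_k$ for every $k\ge0$.*

*Proof.* We start with the dual gradient. The point $\bar w:=w+\alpha g=\mathbb E_k[w^+]$ is a finite convex combination of points of $\mathcal W$, so it lies in $\mathcal W$. Let $h:=\nabla_w\mathcal L(\theta,\bar w)-g$. Strong concavity gives $\langle h,g\rangle\le-\mu\alpha\|g\|^2$, and the Lipschitz bound gives $\|h\|\le\alpha\|g\|$. Since $\alpha\le\mu=4\lambda$,

$$
\|\nabla_w\mathcal L(\theta,\bar w)\|^2=\|g+h\|^2\le(1-2\mu\alpha+\alpha^2)\|g\|^2\le(1-2\lambda\alpha)^2\|g\|^2 .
$$

The distance from $(\theta,\bar w)$ to $z^+$ is at most $\alpha\|e\|+\|\theta^+-\theta\|$. The Lipschitz bound, the triangle inequality and (6) then give

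$$
a_{k+1}\le(1-2\lambda\alpha)a_k+\alpha b_k+\beta p_k. \tag{7}
$$

For the memory error, step 4 of the algorithm gives the identity

$$
u_i^+=\mathbf 1\{j_k\ne i\}\,u_i+\big(\nabla\mathcal L_i(z^+)-\nabla\mathcal L_i(z)\big).
$$

Take the root mean square over both $i$ and the randomness. The first term has norm $\sqrt{1-1/m}\;b_k$, because $j_k$ is uniform given the past. The second has norm at most $\|z^+-z\|_{\rm rms}$. By the triangle inequality and (6),

$$
b_{k+1}\le\Big(1-\frac1{2m}\Big)b_k+\alpha(a_k+b_k)+\beta p_k. \tag{8}
$$

Adding $\lambda$ times (8) to (7), we obtain

$$
r_{k+1}\le(1-\lambda\alpha)r_k+\Big[(1+\lambda+\lambda^2)\alpha-\frac{\lambda}{2m}\Big]b_k+(1+\lambda)\beta p_k .
$$

By (5), the bracket is at most $2\alpha-\frac\lambda{2m}\le0$, and $1+\lambda\le2$. ∎

## B Proof of Lemma 2

**Lemma.** *Under Assumptions 1–3 with $\ell=1$ and (5), for every $k\ge0$ and $n\in\{k,k+1\}$,*

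$$
\mathbb E\Big[\mathcal L(z^{(k+1)})-\mathcal L(z^{(k)})+\frac\beta4\mathcal G(z^{(n)})\Big]\le2\alpha r_k^2-\frac\beta4p_k^2 .
$$

*Proof.* Define the random variables

$$
P:=\|\theta^+-\theta\|/\beta,\qquad\delta:=\|g\|+\|e\|+\|z^+-z\|.
$$

By the Lipschitz bound, every $z'\in\Theta\times\mathcal W$ with $\|z'-z\|\le\|z^+-z\|$ satisfies

$$
\|\nabla_\theta\mathcal L(z')-v_\theta\|\le\delta,\qquad\|\nabla_w\mathcal L(z')\|\le\delta. \tag{9}
$$

We first bound the change in the objective. Since $\theta\in\Theta$, the optimality condition of the projection gives $\langle v_\theta,\theta^+-\theta\rangle\le-\beta P^2$. We pass from $z$ to $(\theta,w^+)$ using concavity, and from there to $z^+$ using the mean value theorem. For some $\xi$ on the segment $[\theta,\theta^+]$, this yields

$$
\begin{aligned}
\mathcal L(z^+)-\mathcal L(z)&\le\langle g,w^+-w\rangle+\langle\nabla_\theta\mathcal L(\xi,w^+),\theta^+-\theta\rangle\\
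&\le\alpha\langle g,v_w\rangle-\beta P^2+\beta P\delta,
\end{aligned} \tag{10}
$$

where the last step uses (9) at $z'=(\xi,w^+)$.

Next we bound the stationarity measure. The projection is nonexpansive, so (9) at $z'=z^{(n)}$ gives

$$
\big\|\mathcal P_\Theta\big(\theta^{(n)}-\beta\nabla_\theta\mathcal L(z^{(n)})\big)-\theta^+\big\|\le\|\theta^{(n)}-\theta\|+\beta\delta .
$$

For either value of $n$, we have $\|\theta^{(n)}-\theta\|+\|\theta^+-\theta^{(n)}\|=\beta P$. The triangle inequality and the second bound in (9) therefore give

$$
\mathcal G(z^{(n)})\le(P+\delta)^2+\delta^2. \tag{11}
$$

Combining (10) and (11), and using $6P\delta\le P^2+9\delta^2$, we get

$$
\begin{aligned}
\mathcal L(z^+)-\mathcal L(z)+\frac\beta4\mathcal G(z^{(n)})&\le\alpha\langle g,v_w\rangle+\frac\beta4\big(-3P^2+6P\delta+2\delta^2\big)\\
&\le\alpha\langle g,v_w\rangle-\frac\beta2P^2+3\beta\delta^2 .
\end{aligned} \tag{12}
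$$

It remains to take expectations. We have $\mathbb E[P^2]=p_k^2$, and (6) gives

$$
\mathbb E\langle g,v_w\rangle=a_k^2\le r_k^2,\qquad\|\delta\|_{\rm rms}\le(1+\alpha)(a_k+b_k)+\beta p_k\le\frac{2r_k}\lambda+\beta p_k .
$$

Hence, by (5),

$$
3\beta\,\mathbb E[\delta^2]\le\frac{24\beta}{\lambda^2}r_k^2+6\beta^3p_k^2\le\alpha r_k^2+\frac\beta4p_k^2 .
$$

The expectation of the right-hand side of (12) is thus at most $2\alpha r_k^2-\frac\beta4p_k^2$. ∎

## C Proof of Theorem 1

**Theorem.** *Under Assumptions 1–3 and (3), the bound (4) holds for $\tilde K$ independent of the iterates and uniform on either $\{1,\dots,K\}$ or $\{0,\dots,K-1\}$. If $\Phi^\star$ is finite, it also holds with $\mathcal L(z^{(0)})-\Phi^\star$ in place of $F^{(K)}$.*

*Proof.* Normalize to $\ell=1$ as in Section 3.1. Lemma 1 bounds $r_{k+1}$ by the convex combination of $r_k$ and $2\beta p_k/(\lambda\alpha)$ with weights $1-\lambda\alpha$ and $\lambda\alpha$. By convexity of the square,

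$$
r_{k+1}^2\le(1-\lambda\alpha)r_k^2+\frac{4\beta^2}{\lambda\alpha}p_k^2 .
$$

Multiplying by $8/\mu=2/\lambda$ and using $\beta\le\lambda^2\alpha/32$ gives

$$
\frac8\mu\big(r_{k+1}^2-r_k^2\big)\le-2\alpha r_k^2+\frac\beta4p_k^2. \tag{13}
$$

Let $V_k:=\mathbb E[\mathcal L(z^{(k)})]+\frac8\mu r_k^2$. When (13) is added to Lemma 2, the right-hand sides cancel and leave

$$
\frac\beta4\,\mathbb E\big[\mathcal G(z^{(n)})\big]\le V_k-V_{k+1},\qquad n\in\{k,k+1\}.
$$

Sum over $k=0,\dots,K-1$, taking $n=k+1$ throughout or $n=k$ throughout according to the range of $\tilde K$. Since $b_0=0$,

$$
\frac{K\beta}4\,\mathbb E\big[\mathcal G(z^{(\tilde K)})\big]\le V_0-V_K\le F^{(K)}+\frac8\mu\|\nabla_w\mathcal L(z^{(0)})\|^2. \tag{14}
$$

As $\min\{\alpha,\beta/4\}=\beta/4$, this is (4).

For the last claim, strong concavity gives

$$
\mathcal L(z)+\frac1{2\mu}\|\nabla_w\mathcal L(z)\|^2\ge\max_{w'}\mathcal L(\theta,w')\ge\Phi^\star\qquad\text{for all }z\in\Theta\times\mathbb R^d .
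$$

Hence $V_K\ge\Phi^\star$, and the claim follows from the first inequality in (14). ∎
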